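# Heavy-Ball Can Converge in Every Finite Dimension and Fail in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct uncountably many constant tunings of the heavy-ball method that converge linearly on smooth strongly convex functions in every finite dimension, but fail to converge in Hilbert space. Each tuning has a fixed finite condition number and lies on the dimension-uniform convergence threshold. The family is indexed by a small irrational rotation number. For almost every such number, the worst-case rate in dimension $d$ is $1-d^{-5+o(1)}$, and the critical condition number in dimension $d$ exceeds the dimension-uniform one by $d^{-5+o(1)}$. For other rotation numbers, the rate approaches one faster than any prescribed sequence along infinitely many dimensions. The construction solves the spectral program of Pasechnyuk-Vilensky and Takáč exactly at these tunings, using the extremal function of Turán's problem on the circle. Its dual certificate has infinitely many active interpolation inequalities, and a rank argument shows that no trajectory in a fixed dimension can come arbitrarily close to saturating them.

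## 1. Introduction

Worst-case analyses of first-order methods usually rely on inequalities that hold in every Hilbert space. We show that, for the heavy-ball method, such an analysis can miss convergence in all finite dimensions at once. We also determine how the rate deteriorates with the dimension for typical members of our family of examples.

**Problem setting.** For a real Hilbert space $H$ and $0<\mu<L$, let $\mathcal F_{\mu,L}(H)$ consist of the $\mu$-strongly convex functions with $L$-Lipschitz gradient. The heavy-ball method [13] is
$$x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1}),\tag{1}$$
and it starts from rest if $x_{-1}=x_0$. A *tuning* is a triple $q=(\kappa,y,\beta)$ with $\kappa=L/\mu$, $y=\alpha L$, $0\le\beta<1$ and $0<y<2(1+\beta)$. Let $W_N^{(d)}$ be the supremum of $\|x_N-x^\star\|/\|x_0-x^\star\|$ over $f\in\mathcal F_{\mu,L}(\mathbb R^d)$ and starts from rest. Put
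$$\rho_d(q)=\limsup_N\big(W_N^{(d)}\big)^{1/N},\qquad \rho(q)=\limsup_N\big(\sup_dW_N^{(d)}\big)^{1/N}.$$
Then $\rho_1\le\rho_2\le\dots\le\rho$. The critical condition numbers are
$$\kappa_d(y,\beta)=\inf\{\kappa:\rho_d\ge1\},\qquad \kappa_\partial(y,\beta)=\inf\{\kappa:\rho\ge1\}.$$

**Previous results and the role of dimension.** Lessard, Recht and Packard [9] found a scalar cycle for Polyak's tuning. Goujaud, Taylor and Dieuleveut [3] used planar cycles to rule out acceleration. They then asked what happens at tunings with neither a cycle nor a Lyapunov function [4]. Fotopoulos, Helcig, Deck and Alsbach [2] projected the planar cycles to the line. They also found a four-dimensional cycle at a tuning with no root-of-unity cycle.

Pasechnyuk-Vilensky and Takáč [12] characterized $\rho<1$ by a linear program over spectral measures. For $\kappa<\kappa_\partial$ a finite certificate proves convergence, and for $\kappa>\kappa_\partial$ a cycle exists in some finite dimension. They constructed periodic extremals on parts of the threshold $\kappa=\kappa_\partial$. They asked whether some threshold point has no periodic extremal, and which dimensions the obstructions need.

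In control theory, Kharitenko and Scherer [8] proved that the O'Shea–Zames–Falb test is exact for stability with a gain uniform in the dimension. Kharitenko [7] showed that it is conservative in dimension one. These results leave open whether convergence in each finite dimension implies dimension-uniform convergence.

**Main results.** It does not. Theorem 2.1 gives tunings $q_\sigma$, for all small $\sigma>0$, that fail in $\ell^2$. When $\sigma/\pi$ is irrational, they satisfy $\rho_d<1$ for every $d$. By [12], such tunings can only lie on the threshold. When $\sigma/\pi$ has irrationality exponent two, Theorem 2.2 gives the sharp law $1-\rho_d=d^{-5+o(1)}$. Theorem 2.3 shows that no positive lower bound on $1-\rho_d$ holds eventually for all irrational $\sigma/\pi$.

These tunings give a further answer to the question of [4]. They have no cycle and no dimension-free Lyapunov function, yet they converge on every finite-dimensional problem in the class.

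**Methods and relation to extremal problems.** Turán's problem asks for the largest mean of a normalized positive definite function on the circle that vanishes on a given arc. It was solved for rational arcs by Ivanov, Gorbachev and Rudomazina [6], and for irrational arcs by Ivanov [5]. The function $\varphi$ of Section 3 comes from that work, and we reprove the properties we need. Its frequencies are the times at which a circle rotation visits the arc. We use this to build both a feasible heavy-ball spectrum and a matching certificate.

On a slowly decaying trajectory, the certificate forces a large matrix of inner products of increments to be nearly triangular with a nearly constant diagonal. In $\mathbb R^d$ this matrix has rank at most $d$, which limits how slow the decay can be. Rational approximation of the rotation gives trajectories with the matching exponent.

## 2. Dependence on the dimension

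We first state the results and then recall the spectral program on which they rest.

### 2.1. Convergence and rates

**Theorem 2.1 (Convergence in every finite dimension).** *There are $\sigma_0>0$ and pairwise distinct tunings $q_\sigma=(\kappa_\sigma,y_\sigma,\beta_\sigma)$, $0<\sigma<\sigma_0$, with the following properties.*

*(a) Some $f\in\mathcal F_{\mu,L}(\ell^2)$ has a trajectory from rest with $\inf_k\|x_k-x^\star\|>0$. Moreover, $\kappa_\sigma=\kappa_\partial(y_\sigma,\beta_\sigma)$.*

*(b) If $\sigma/\pi$ is irrational, then for every $d$ the method converges linearly on $\mathcal F_{\mu,L}(\mathbb R^d)$, uniformly in the function and the initial pair. In particular, $\rho_d(q_\sigma)<1$.*

*(c) As $\sigma\downarrow0$, we have $\kappa_\sigma\to\infty$, $\beta_\sigma\to\beta_*$ and $y_\sigma\to\beta_*+1/\beta_*$. Here $\beta_*\approx0.477$ is the positive root of $\beta^3+(2\sqrt2-1)\beta^2+\beta=1$.*

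An irrational number has *Roth type* if, for every $\varepsilon>0$, only finitely many fractions $j/Q$ lie within $Q^{-2-\varepsilon}$ of it. Almost every real number has Roth type, as does every algebraic irrational.

**Theorem 2.2 (The fifth-power law).** *If $0<\sigma<\sigma_0$ and $\sigma/\pi$ has Roth type, then, as $d\to\infty$,*
$$1-\rho_d(q_\sigma)=d^{-5+o(1)},\qquad \kappa_d(y_\sigma,\beta_\sigma)-\kappa_\sigma=d^{-5+o(1)}.$$
*At $q_\sigma$ one also has $W_N^{(d)}\le\Gamma_de^{-N/\Gamma_d}$ for all $N$, with $\Gamma_d=d^{5+o(1)}$.*

**Theorem 2.3 (Arbitrarily slow rates).** *Given positive numbers $(\epsilon_d)$, there is a residual set of $\sigma\in(0,\sigma_0)$ for which $0<1-\rho_d(q_\sigma)<\epsilon_d$ for infinitely many $d$.*

**Corollary 2.4 (No finite extremal).** *If $0<\sigma<\sigma_0$ and $\sigma/\pi$ is irrational, then the threshold point $q_\sigma$ has no finitely supported feasible spectrum and no cycle in any dimension.*

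All four statements are proved in Section 4.3.

### 2.2. Spectral feasibility

Throughout, $c=\cos\omega$ and $s=\sin\omega$. For a quadratic $\Xi(c)=b+pc-ac^2$ and $n\in\mathbb Z$, put
$$\Lambda_n(\omega)=\Xi(c)(1-\cos n\omega)-s\sin n\omega=\Xi-\operatorname{Re}\big[(\Xi-is)e^{in\omega}\big].$$
A nonzero finite measure $\nu\ge0$ on $[0,\pi]$ is *feasible for $\Xi$* if $\int\Xi\,d\nu\ge0$ and $\int\Lambda_n\,d\nu\ge0$ for all $n$.

For a tuning $q$ and $\sqrt\beta<\varrho\le1$, write
$$A_\mu=1+\beta-y/\kappa,\quad A_L=1+\beta-y,\quad w=\varrho-\beta/\varrho,\quad \ell=\varrho e^{i\omega}+(\beta/\varrho)e^{-i\omega}.$$
The identity
$$(\ell-A_L)(A_\mu-\bar\ell)=(A_\mu-A_L)\,w\,\big(\Xi_{q,\varrho}(c)+is\big)\tag{2}$$
defines a quadratic $\Xi_{q,\varrho}$, with
$$b=-\frac{A_\mu A_L+w^2}{(A_\mu-A_L)w},\qquad a=\frac{4\beta}{(A_\mu-A_L)w}.\tag{3}$$
Set $\Xi_q=\Xi_{q,1}$. We use three results of [12].

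- **(F1)** Every quadratic with $a>0$ and $\Xi(\pm1)<0$ equals $\Xi_q$ for a unique tuning. At fixed $(y,\beta)$, $\Xi_q$ increases strictly with $\kappa$ on $[-1,1]$ (Proposition E.7 and Lemma E.10).
- **(F2)** A feasible measure for $\Xi_q$ exists if and only if $\rho(q)\ge1$ (Theorem 3.7). It yields an objective on a separable Hilbert space and a trajectory from rest bounded away from the minimizer (Appendix E.1, with the extension theorem of [1] quoted there as Theorem A.2).
- **(F3)** If a measure with $r$ atoms is feasible for $\Xi_{q,\varrho}$, then $\rho_{2r+1}(q)\ge\varrho$. This is Theorem 2.5(c) at exponent $\log\varrho$ with $C=0$. Its lag constraints have $\cosh(n\log\varrho)$ in place of $1$, so they follow from ours.

## 3. An exactly solvable part of the threshold

Our spectra lie near $\omega=\pi/2$. We use the variable $\xi=2\omega$ and write odd lags as $2t-1$.

### 3.1. Turán's extremal function

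For small $\sigma>0$ put $\theta=\pi-\sigma$ and $B=[\pi-\sigma,\pi+\sigma]$. Modulo $2\pi$, the endpoints of $B$ are $\pm\theta$. Let $|\xi|_B$ be the distance from $\xi$ to $B$ on the circle.

For $m\ge1$, let $t_m$ be the integer with $t_m\equiv m+1\pmod2$ and $-1<t_m-m\pi/\sigma\le1$. Put
$$\mathcal N=\{\pm1,\pm t_1,\pm t_2,\dots\}.$$
Then $t\theta\in B$ modulo $2\pi$ for every $t\in\mathcal N$. If $\sigma/\pi$ is irrational, $\mathcal N$ contains all integers with this property. Define
$$G(z)=(1-z^2)\prod_{m\ge1}\Big(1-\frac{z^2}{t_m^2}\Big),\qquad \Phi(z)=\frac{\sin\pi z}{\pi z\,G(z)}=\prod_{j\ge2,\ j\notin\mathcal N}\Big(1-\frac{z^2}{j^2}\Big).$$
Sums over $t$ always run over $\mathcal N$.

**Lemma 3.1 (The extremal function).** *For small $\sigma$, the numbers $e_t=\Phi(t)$, $t\in\mathcal N$, are positive and summable. The function*
$$\varphi(\xi)=1+\sum_te_te^{it\xi}$$
*is nonnegative and vanishes on $B$.*

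*(a) With absolute constants, $|G(j)|\lesssim1+j^2$ for $j\in\mathbb Z$, $e_t\gtrsim|t|^{-3}$, and $\sum_{|t|>1}e_t\lesssim\sigma^2$. As $\sigma\downarrow0$, $G(j)\to1-j^2$ and $e_1\to1/2$.*

*(b) If $\sigma/\pi$ is irrational and $0<\varepsilon<1$, then*
$$|G(j)|\lesssim(1+|j|)^{1+\varepsilon},\qquad |t|^{-2-\varepsilon}\lesssim e_t\lesssim|t|^{-2+\varepsilon},\qquad |\xi|_B^{1+\varepsilon}\lesssim\varphi(\xi)\lesssim|\xi|_B^{1-\varepsilon}.$$
*The constants depend on $\sigma$ and $\varepsilon$. The same constants serve for all $\sigma'$ near $\sigma$.*

The next lemma expands a smooth function on $B$ using only frequencies in $\mathcal N$. Put $\gamma_j=(-1)^jG(j)$.

**Lemma 3.2 (Expansion on the arc).** *Let $Z=\sum_{j\in\mathbb Z}z_je^{ij\xi}$ be smooth with real $z_j$, and let $J(x)=\sum_j\gamma_jz_je^{ijx}$. There are real summable coefficients $\lambda_t$ such that*
$$Z(\xi)=-\sum_t\lambda_te^{it\xi}+E(\xi),\qquad E(\xi)=J(0)\varphi(\xi)+\int_\pi^\xi J'(\xi-x)\varphi(x)\,dx.\tag{4}$$
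*In particular, $E=0$ on $B$. As $\sigma\downarrow0$, uniformly for $Z$ in bounded subsets of $C^\infty$,*
$$J\to(Z+Z'')(\pi+\cdot)\ \text{ in }C^\infty,\qquad \lambda_{\pm1}\to\tfrac12\big(Z(\pi)\mp iZ'(\pi)\big),\tag{5}$$
$$\lambda_t/e_t=J(0)-iJ'(0)/t-J''(0)/t^2+O(|t|^{-3}).\tag{6}$$

Appendix A proves both lemmas.

### 3.2. Feasible spectra and certificates

The measure $\varpi_\sigma=\sum_te_t\delta_{t\theta}$ lies on $B$ and is symmetric about $\pi$. It tends to $\delta_\pi$ as $\sigma\downarrow0$, and
$$\int e^{in\xi}\,d\varpi_\sigma=\varphi(n\theta)-1.\tag{7}$$
These moments are at least $-1$, with equality for $n\in\mathcal N$.

We work with coefficients near $(b_*,p_*,a_*)=(1,\sqrt2-1,\sqrt2)$. With $c=\cos(\xi/2)$, put
$$X=b-ac^2,\qquad R=X-\frac{p(1+p)c^2}{X},\qquad M_\sigma(\Xi)=\int R\,d\varpi_\sigma.$$

**Proposition 3.3 (Feasible spectra).** *There is a ball $\mathcal U$ around $(b_*,p_*,a_*)$ such that the following holds for all small $\sigma$. If $(b,p,a)\in\mathcal U$ and $M_\sigma(\Xi)\ge1$, then*
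$$d\nu_\sigma(\omega)=\mathsf v(c)\,d\varpi_\sigma(2\omega),\qquad \mathsf v(c)=1-(1+p)c/X,$$
*is feasible for $\Xi$.*

*Proof.* The density is positive on $B$. The even and odd parts of $\Xi\mathsf v$, as functions of $c$, are $R$ and $-c$. Hence $\int\Xi\,d\nu_\sigma=M_\sigma(\Xi)$.

For $g(\omega)=(\Xi-is)e^{-i\omega}\mathsf v$, the same decomposition gives
$$g(\omega)+\overline{g(\pi-\omega)}=e^{-i\omega}(-2c-2is)=-2.$$
The symmetry of $\varpi_\sigma$ and (7) now settle the odd lags:
$$\int\Lambda_{2n-1}\,d\nu_\sigma=M_\sigma(\Xi)-1+\varphi(n\theta)\ge0.$$

For the even lags, let $Y=\frac45+i(1+p)sc/X$, cut off symmetrically away from $\xi=\pi$. Choose $\mathcal U$ so that $R\ge4/5$ on $B$ and $|Y'(\pi)|=(1+p)/(2b)\le3/4$. We have $Y(\pi)=(Y+Y'')(\pi)=4/5$, and $t_1\to\infty$ as $\sigma\downarrow0$. By Lemma 3.2, $Y=-\sum_ty_te^{it\xi}$ on $B$ with all $y_t>0$. Therefore
$$\int\Lambda_{2n}\,d\nu_\sigma=\int\big[R(1-\cos n\xi)+\operatorname{Im}Y\,\sin n\xi\big]d\varpi_\sigma\ge\int Y(1-e^{in\xi})\,d\varpi_\sigma=\sum_ty_t\,\varphi((t+n)\theta)\ge0.\qquad\square$$

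Put $\Omega(\xi)=\int_\pi^\xi(\xi-x)\varphi(x)\,dx$ on $[0,2\pi]$. This nonnegative function vanishes exactly on $B$. For irrational $\sigma/\pi$, Lemma 3.1(b) gives
$$|\xi|_B^{3+\varepsilon}\lesssim\Omega(\xi)\lesssim|\xi|_B^{3-\varepsilon}.\tag{8}$$

**Proposition 3.4 (A certificate vanishing on an interval).** *For every small $\sigma$ there are a tuning $q_\sigma$ and positive weights $\lambda_t\asymp e_t/t^2$, with $\sum_t\lambda_t=1$, such that $\Xi=\Xi_{q_\sigma}$ satisfies $M_\sigma(\Xi)=1$ and*
$$S(\omega):=\sum_t\lambda_t\Lambda_{2t-1}(\omega)\le-c_0(1-\cos\omega)\,\Omega(2\omega)\qquad(0\le\omega\le\pi),\tag{9}$$
$$\Big|R+\sum_t\lambda_t\cos t\xi\Big|\lesssim\Omega(\xi)\qquad(|\xi-\pi|\le1/2).\tag{10}$$
*Here $c_0>0$ is a constant. As $\sigma\downarrow0$, the coefficients of $\Xi$ tend to $(b_*,p_*,a_*)$, and $q_\sigma$ has the limits in Theorem 2.1(c).*

Appendix B contains the construction.

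## 4. Finite dimensions

Fix a small $\sigma$ with $\sigma/\pi$ irrational, and fix $0<\varepsilon\le1/10$. Constants may now depend on $\sigma$ and $\varepsilon$, but not on $d$ or $f$. Write $\mathbf x_k=(x_{k-1}-x^\star,x_k-x^\star)$.

### 4.1. An energy bound

**Proposition 4.1 (Energy bound).** *Let $Q<Q'<Q''$ be consecutive continued-fraction denominators of $\theta/2\pi$, with $Q$ large, and let $d\le Q^{1-6\varepsilon}$. Use the tuning $(\kappa_\sigma+\Delta,y_\sigma,\beta_\sigma)$, where $0\le\Delta\le1$. Every square-summable trajectory of every $f\in\mathcal F_{\mu,L}(\mathbb R^d)$ satisfies*
$$\sum_{k\ge0}\|\mathbf x_k\|^2\le\Gamma\eta,\qquad \eta:=\|\mathbf x_0\|\sum_{k\ge0}\frac{\|\mathbf x_k\|}{(k+1)^2}+\Delta\sum_{k\ge0}\|\mathbf x_k\|^2,$$
*with $\Gamma=C(Q'')^{5+7\varepsilon}$ and a constant $C\ge1$.*

This is proved in Appendix C. We remove the summability assumption by a homotopy, as in the theory of integral quadratic constraints [11].

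**Corollary 4.2 (Linear convergence).** *In the same setting, if $\Delta\le1/(2\Gamma)$, then every trajectory satisfies*
$$\|\mathbf x_k\|\le6\Gamma\Big(1+\frac1{16\Gamma}\Big)^{-k/2}\|\mathbf x_0\|.\tag{11}$$

*Proof.* Suppose first that the trajectory is square summable, and put $T_m=\sum_{k\ge m}\|\mathbf x_k\|^2$. Apply Proposition 4.1 from time $m$ and absorb the term containing $\Delta$. Cauchy–Schwarz gives
$$T_0\le16\Gamma^2\|\mathbf x_0\|^2,\qquad T_m\le4\Gamma\sum_{k\ge m}\frac{\|\mathbf x_k\|^2}{(k-m+1)^2}.$$
Let $\vartheta=1+1/(16\Gamma)$ and $A_n=\sum_k\vartheta^{\min(k,n)}\|\mathbf x_k\|^2$. Multiply the second inequality by $\vartheta^m$ and sum over $0\le m\le n$. This gives $16\Gamma(A_n-T_0)\le8\Gamma A_n$, so $A_n\le2T_0$, and (11) follows.

For general $f$, put $f_\lambda=\lambda f+(1-\lambda)\mu\|x-x^\star\|^2/2$ for $0\le\lambda\le1$. Fix $N$ for which the factor in (11) is at most $1/2$. Let $g(\lambda)$ be the supremum of $\|\mathbf x_N\|/\|\mathbf x_0\|$ over trajectories of $f_\lambda$. The gradients are $L$-Lipschitz and differ by at most $L|\lambda-\lambda'|\,\|x-x^\star\|$, so $g$ is continuous.

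If $g(\lambda)<1$, all trajectories of $f_\lambda$ are square summable, and hence $g(\lambda)\le1/2$. The quadratic $f_0$ is stable, so $g(0)\le1/2$. By continuity $g(1)\le1/2$, and (11) holds for $f$. $\square$

### 4.2. Periodic approximation

**Proposition 4.3 (Slow trajectories).** *Let $\theta'=2\pi j/Q$ with $Q$ large and $\delta=|\theta-\theta'|\le2\pi/Q^2$. Then*
$$1-\rho_Q(q_\sigma)\lesssim\delta^{2-\varepsilon}/Q,\qquad \kappa_Q(y_\sigma,\beta_\sigma)-\kappa_\sigma\lesssim\delta^{2-\varepsilon}/Q.$$

*Proof.* Let $B'$ and $\varphi_{\sigma'}$ correspond to $\sigma'=\pi-\theta'$. By (7), (8) and (10),
$$1-M_{\sigma'}(\Xi_{q_\sigma})=\sum_t\lambda_t\varphi_{\sigma'}(t\theta')+O(\delta^{3-\varepsilon}).$$
For $t\in\mathcal N$ we have $|t\theta'|_{B'}\le(|t|+1)\delta$. The point $t\theta'$ and the endpoints of $B'$ are multiples of $2\pi/Q$. A nonzero term therefore requires $|t|+1\ge Q$.

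In a block $T\le|t|<2T$ with $T\ge Q/2$, the nonzero terms occupy $O(T\delta Q)$ residue classes modulo $Q$. There are thus $O(T^2\delta)$ of them. By Lemma 3.1(b), the block contributes
$$\lesssim T^2\delta\cdot T^{-4+\varepsilon}(T\delta)^{1-\varepsilon}=\delta^{2-\varepsilon}/T.$$
Summing over dyadic blocks gives $1-M_{\sigma'}(\Xi_{q_\sigma})\lesssim\delta^{2-\varepsilon}/Q$.

As $\sigma'\downarrow0$, the gradient of $M_{\sigma'}$ in $(b,p,a)$ tends to $(1,0,0)$, uniformly on $\mathcal U$. At the limit in Theorem 2.1(c) we have $A_\mu>0>A_L$ and $w>0$. Near that limit, the coefficients of $\Xi_{q,\varrho}$ have bounded derivatives in $(\varrho,A_\mu)$. By (3), $-\partial_\varrho b$ and $\partial_{A_\mu}b$ are bounded below there by a positive constant.

For small $\sigma$ we can therefore restore $M_{\sigma'}\ge1$ in either of two ways: decrease $\varrho$ from $1$, or increase $\kappa$ from $\kappa_\sigma$, by $O(\delta^{2-\varepsilon}/Q)$. Proposition 3.3 then gives a feasible measure with $r\le\sigma'Q/\pi+1$ atoms. Since $2r+1\le Q$, (F3) proves both bounds. $\square$

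### 4.3. Proofs of the main results

*Proof of Theorem 2.1.* Take $q_\sigma$ from Proposition 3.4, which includes (c). The measure $\nu_\sigma$ is feasible, so (F2) gives the trajectory in (a).

For $\kappa<\kappa_\sigma$, (F1) and (9) show that $\sum_t\lambda_t\Lambda_{2t-1}<0$ on $(0,\pi]$. A feasible measure would then be concentrated at $0$, where $\Xi<0$. This is impossible, so $\kappa_\sigma=\kappa_\partial$.

Part (b) is Corollary 4.2 with $\Delta=0$, since $Q$ can be arbitrarily large.

Finally, if $\sigma'>\sigma$, then $\nu_{\sigma'}$ has an atom at $\theta'/2$, where the symbol $S$ of $q_\sigma$ is negative. Hence it is not feasible for $q_\sigma$, and $q_{\sigma'}\ne q_\sigma$. $\square$

*Proof of Theorem 2.2.* The number $\theta/2\pi$ has Roth type, so consecutive denominators satisfy $Q'=Q^{1+o(1)}$. Choose the least $Q$ with $Q^{1-6\varepsilon}\ge d$. Then Corollary 4.2 applies with
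$$\Gamma=d^{(5+7\varepsilon)/(1-6\varepsilon)+o(1)}.$$
It gives $W_N^{(d)}\le64\Gamma e^{-N/(64\Gamma)}$ and $\kappa_d-\kappa_\sigma\ge1/(2\Gamma)$.

Next apply Proposition 4.3 to the convergent with the largest denominator $Q\le d$. It bounds both $1-\rho_d$ and $\kappa_d-\kappa_\sigma$ by $d^{-5+2\varepsilon+o(1)}$. Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

*Proof of Theorem 2.3.* By Baire's theorem, a residual set of irrational numbers $\theta/2\pi$ has infinitely many approximations $j/Q$ with error below $\min(\epsilon_Q,Q^{-2})$. Apply Proposition 4.3 and Theorem 2.1(b). $\square$

*Proof of Corollary 2.4.* A finitely supported feasible measure would contradict (F3) and Theorem 2.1(b). A cycle and the minimizer span a finite-dimensional affine space. By (1), the cycle persists when $f$ is restricted to that space, which again contradicts Theorem 2.1(b). $\square$

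## 5. Conclusion

For the heavy-ball method, linear convergence in every finite dimension is strictly weaker than dimension-uniform convergence. Along the family $q_\sigma$, the difference is governed by rational approximation of one rotation number. At Roth-type parameters, the asymptotic number of iterations per digit of accuracy grows as $d^{5+o(1)}$, although the condition number is fixed.

The construction is perturbative, and we have not computed $\sigma_0$. How far does the family extend? The two frequencies of the ten-cycle in [2] are those of $\nu_{\pi/5}$, which suggests that it reaches moderate condition numbers. Does every sufficiently large condition number admit a tuning that converges in all finite dimensions but not in Hilbert space? Can the $o(1)$ in Theorem 2.2 be removed for badly approximable rotation numbers?

## Appendix A. The extremal function and its expansions

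### A.1. Proof of Lemma 3.1

*Products.* We compare $G$ with a sine product, following Levinson [10]. Put $\zeta=\sigma z/\pi$ and $\delta_n=\sigma t_n/\pi-n$, so that $|\delta_n|\le\sigma/\pi$. The ratio of the $n$th factor of $G$ to that of $\sin(\sigma z)/(\sigma z)$ is
$$\Big(1+\frac{\delta_n}{n-\zeta}\Big)\Big(1+\frac{\delta_n}{n+\zeta}\Big)\Big(1+\frac{\delta_n}n\Big)^{-2}.\tag{12}$$
For $n>2|\zeta|+2$ it equals $1+O(\sigma|\zeta|^2/n^3)$. Let $\operatorname{Re}z\ge0$, and let $m$ be a nearest integer to $\operatorname{Re}\zeta$. Summing logarithms gives
$$G(z)=(1-z^2)\,\frac{\sin\sigma z}{\sigma z}\,\frac{z-t_m}{z-m\pi/\sigma}\,e^{r(z)},\qquad |r(z)|\lesssim\sigma\log(2+\sigma|z|),\tag{13}$$
where the fraction containing $t_m$ is omitted if $m=0$. Since $e_t=(-1)^t/(tG'(t))$, we get $|e_t|\asymp t^{-2}|e^{-r(|t|)}|$ with absolute constants. The product for $\Phi(t_m)$ has $t_m-1-m$ negative factors, an even number, so $e_t>0$. This proves (a), except for the bound on $\sum_{|t|>1}e_t$.

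By (13), $|\Phi(z)|\le C_\sigma(1+|z|)^{-3/2}e^{\theta|\operatorname{Im}z|}$. The Paley–Wiener theorem gives a continuous even function $\varphi$, vanishing for $|\xi|\ge\theta$, with
$$\Phi(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\xi)e^{-iz\xi}\,d\xi.\tag{14}$$
Its periodization has the stated Fourier series and vanishes on $B$.

*Positivity.* Let $e'=\sum_{|t|>1}e_t$. For $t\in\mathcal N$ we have $|\sin t\sigma|\le\sigma$ and $\cos t\theta\le-\cos\sigma$. Averaging $\varphi$ over $B$, and evaluating it at $\theta$, gives
$$0=1-2e_1\frac{\sin\sigma}\sigma+O(\sigma e'),\qquad 0\le1-(2e_1+e')\cos\sigma.$$
Since $\sin\sigma/\sigma-\cos\sigma\le\sigma^2/3$, it follows that $e'\le e_1\sigma^2$ for small $\sigma$. For $|\xi|_B\ge2\sigma$,
$$\varphi(\xi)=\varphi(\xi)-\varphi(\theta)\ge2e_1(\cos\sigma-\cos3\sigma)-2e'\gtrsim\sigma^2.$$
For $0<x\le2\sigma$ we have $\varphi(\theta)=\varphi(\theta+x)=0$. A second difference therefore gives
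$$\varphi(\theta-x)=2\sum_te_t|\cos t\theta|\,(1-\cos tx)>0.\tag{15}$$

*Irrational $\sigma/\pi$.* In terms of fractional parts, $\delta_n=(\sigma/\pi)(1-2\{n\theta/2\sigma\})$. Choose a reduced fraction with large denominator $Q$ at distance less than $Q^{-2}$ from $\theta/2\sigma$. This condition persists for nearby $\sigma'$.

Any $Q$ consecutive points $n\theta/2\sigma$ lie within $1/Q$ of a shifted uniform grid modulo $1$. Hence any $K$ consecutive $\delta_n$ have sum $O(Q+K/Q)$. In the logarithms of (12), the quadratic terms have bounded sum. Abel summation of the linear terms gives
$$|r(z)|\lesssim Q+Q^{-1}\log(2+z)\qquad(z\ge0).$$
Taking $Q$ large proves the bounds on $G$ and $e_t$ in (b). Splitting (15) at $|t|=1/x$ gives those on $\varphi$. $\square$

### A.2. Proof of Lemma 3.2

For an integer $j\notin\mathcal N$, define
$$\psi_j(\xi)=\varphi(\xi)+ij\int_\pi^\xi e^{ij(\xi-x)}\varphi(x)\,dx.$$
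This function is periodic because $j\Phi(j)=0$. Its Fourier coefficient at $n\ne j$ is $\Phi(n)\,n/(n-j)$. For $j\ne0$, (14) shows that its coefficient at $j$ is $j\Phi'(j)=1/\gamma_j$. Thus, also for $j=0$,
$$\gamma_j\psi_j=e^{ij\xi}+\gamma_j\sum_te_t\frac t{t-j}e^{it\xi}.\tag{16}$$
Multiply by $z_j$ and sum over $j\notin\mathcal N$. The sums converge absolutely, since $|t/(t-j)|\le1+|j|$. We obtain (4) with
$$\lambda_t=-z_t+e_t\sum_{j\notin\mathcal N}\gamma_jz_j\frac t{t-j}.$$
Lemma 3.1(a) and the rapid decay of $z_j$ give the limit of $J$. They also give $\lambda_{\pm1}\to\frac12\sum_j(-1)^jz_j(1\pm j)$, which is (5). For (6), use $z_t/e_t=O(|t|^{-3})$ and
$$\frac t{t-j}=1+\frac jt+\frac{j^2}{t^2}+\frac{j^3}{t^2(t-j)}.\qquad\square$$

## Appendix B. Construction of the certificate

We prove Proposition 3.4.

### B.1. Three equations

Near $\xi=\pi$, define
$$Z=-e^{i\omega}\Big(\frac{pc}X+i\,\frac{X^2-p^2c^2}{Xs}\Big)=R-isc\Big(\frac pX+\frac{X^2-p^2c^2}{Xs^2}\Big).\tag{17}$$
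Let $Z_0=-\frac{ia}2\sin\xi$. Extend $Z$ to the circle as $Z_0+\chi_0(Z-Z_0)$. Here $\chi_0$ is a fixed smooth cutoff, even about $\pi$, equal to one for $|\xi-\pi|\le1/2$ and to zero for $|\xi-\pi|\ge1$. The extension has real Fourier coefficients, so Lemma 3.2 applies.

We solve
$$\big(M_\sigma(\Xi)-1,\ J(0),\ -iJ'(0)\big)=0.\tag{18}$$
By (5) and Taylor expansion of (17), the left side converges in $C^1$, as a function of $(b,p,a)$, to
$$\Big(b-1,\quad b-\frac a2-\frac{p(1+p)}{2b},\quad \frac34\Big(\frac{pa}{b^2}+b-a-\frac{p^2}b\Big)\Big).\tag{19}$$
This map vanishes at $(b_*,p_*,a_*)$, where its Jacobian determinant is $\frac34(1-p_*^2)\ne0$. Hence (18) has a solution tending to $(b_*,p_*,a_*)$ as $\sigma\downarrow0$.

At the limit point, $R=-\cos\xi-2p_*c^4/X$. Therefore
$$J''(0)\to-3p_*,\qquad \lambda_{\pm1}\to(2\pm\sqrt2)/4.$$
By (6) and (18), all $\lambda_t$ are positive and comparable to $e_t/t^2$. Integrating (4) against $\varpi_\sigma$ gives $\sum_t\lambda_t=M_\sigma(\Xi)=1$. Since $J(0)=J'(0)=0$ and $\varphi\ge0$,
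$$E(\xi)=\big(J''(0)+O(|\xi-\pi|)\big)\,\Omega(\xi).$$
This proves (10).

### B.2. The sign of the symbol

Let $P=\sum_t\lambda_te^{i(2t-1)\omega}=-e^{-i\omega}(Z-E)$. Then $S=\Xi(1-\operatorname{Re}P)-s\operatorname{Im}P$. For $|\xi-\pi|\le1/2$, (17) shows that the terms without $E$ cancel. Thus
$$S=-\operatorname{Re}\big[(\Xi-is)e^{-i\omega}E\big]=\big(-3p_*+o(1)+O(|\xi-\pi|)\big)\,\Omega(\xi),$$
where $o(1)$ refers to $\sigma\downarrow0$. This proves (9) on a fixed neighborhood of $\omega=\pi/2$.

On all of $[0,\pi]$ we have $|\Lambda_n|\lesssim n^2(1-c)$. Also $\sum_{|t|>1}t^2\lambda_t\lesssim\sigma^2$. Hence $S/(1-c)$ converges uniformly to the contribution of the lags $1$ and $-3$. With $\Xi_*=(1-c)(1+\sqrt2c)$, this contribution is
$$\frac{2+\sqrt2}4(\Xi_*-1-c)+\frac{2-\sqrt2}4\big[\Xi_*(2c+1)^2+(1+c)(4c^2-1)\big]=-2p_*c^4.$$
This proves (9) on the rest of the interval.

### B.3. The quadratic comes from a tuning

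For small $\sigma$ we have $a>0$ and $\Xi(-1)<0$. The sign of $\Xi(1)$ needs an argument, because $\Xi_*(1)=0$.

Put $u=b-1$ and $v=a-1-p$, so that $\Xi(1)=u-v$. Since $t_1$ is even,
$$b=Z(\pi)=-\sum_t(-1)^t\lambda_t<1,$$
and so $u<0$.

On the line $u=v=0$ we have $X^2-p^2c^2=s^2(1-a^2c^2)$. Then $\operatorname{Im}Z=-\frac a2\sin\xi$ on the whole circle. Since $G$ is even and $G(1)=0$, the third component of (18) vanishes identically on this line.

At the limit point, the third component of (19) has derivatives
$$\partial_u=\tfrac34(1-2p_*-p_*^2)=0,\qquad \partial_v=\tfrac34(p_*-1)\ne0.$$
The $C^1$ convergence and the mean value theorem at fixed $p$ give $v=o(|u|)$ at our solution. Thus $\Xi(1)<0$, and (F1) supplies $q_\sigma$.

Finally, take any convergent subsequence of the bounded triples $(y/\kappa,y,\beta)$ as $\sigma\downarrow0$. Suppose $D_0=(A_\mu-A_L)(1-\beta)$ tends to zero. Then (3) gives $\beta\to0$, hence $A_\mu-A_L\to0$ and $b\to-\infty$, a contradiction. So $D_0$ and $y$ have positive limits. Since $\Xi(1)=-y^2/(\kappa D_0)\to0$, we get $\kappa\to\infty$. In the limit, the equations $b=1$ and $a=\sqrt2$ read
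$$\beta y=1+\beta^2,\qquad 4\beta=\sqrt2\,y(1-\beta).$$
Their unique solution with $\beta>0$ is the one in Theorem 2.1(c). $\square$

## Appendix C. Proof of the energy bound

We prove Proposition 4.1. The objects $\Xi$, $\Lambda_n$, $A_\mu$ and $A_L$ refer to $q_\sigma$, with $\varrho=1$.

### C.1. Almost active inequalities

Assume $x^\star=0$ and $f(0)=0$, and set $x_k=0$ for $k<-1$. Put
$$u_k=\alpha(Lx_k-\nabla f(x_k)),\qquad v_k=\alpha(\nabla f(x_k)-\mu x_k),$$
$$F_k=\alpha^2(L-\mu)\big(f(x_k)-\tfrac\mu2\|x_k\|^2\big)-\tfrac12\|v_k\|^2.$$
The interpolation inequalities [14] become
$$I_{ij}:=F_i-F_j-\langle v_j,u_i-u_j\rangle\ge0,\qquad 0\le F_k\le\langle u_k,v_k\rangle.$$
The total slack at lag $n$ is
$$C_n=\sum_kI_{k-n,k}=\sum_k\langle v_k,u_k-u_{k-n}\rangle\ge0.$$

The extended sequence satisfies (1) up to a residual $r$, supported on $\{-2,-1\}$ and of size $O(\|\mathbf x_0\|)$. With $\hat x(\omega)=\sum_kx_ke^{-ik\omega}$,
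$$\hat u=(\ell-A_L)\hat x-\hat r,\qquad \hat v=(A_\mu-\ell+O(\Delta))\hat x+\hat r.\tag{20}$$
Let $d\nu=\pi^{-1}(A_\mu-A_L)(1-\beta)\|\hat x\|^2d\omega$ on $[0,\pi]$. By scaling, assume that $\nu$ has mass one. Then $\sum_k\|\mathbf x_k\|^2\asymp1$, and it suffices to derive a contradiction from
$$\eta\le(Q'')^{-5-7\varepsilon}.\tag{21}$$

By (2) and (20),
$$\Big|C_n-\int\Lambda_n\,d\nu\Big|\lesssim\eta+\|\mathbf x_0\|\sum_{|k-|n||\le3}\|x_k\|.$$
Sum with the weights $\lambda_t\lesssim t^{-2}$ and use $S\le0$. This gives
$$\sum_t\lambda_tC_{2t-1}+\int|S|\,d\nu\lesssim\eta.\tag{22}$$
Let $\nu^\flat$ be the restriction of $\nu$ to $[\pi/4,\pi]$, and put $K_n=\int\Lambda_{2n-1}\,d\nu^\flat$. By (9), (22), $|\Lambda_n|\lesssim n^2(1-c)$ and $\sum_tt^2\lambda_t<\infty$,
$$\int_0^{\pi/4}(1-c)\,d\nu+\int\Omega(2\omega)\,d\nu^\flat+\sum_t\lambda_t|K_t|\lesssim\eta.\tag{23}$$

Outside fixed small neighborhoods of $0$ and $B/2$, the measure $\nu$ has mass $O(\eta)$. Also $\int\Xi\,d\nu\ge-O(\eta)$, because $\langle u_k,v_k\rangle\ge0$. Since $\Xi(1)<0$, a fixed positive fraction of the mass lies near $B/2$, where $\Xi$ is close to one. Hence
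$$m^\flat:=\int\Xi\,d\nu^\flat\gtrsim1.$$

### C.2. A lower bound for increments

For $\tau\in\{Q,Q'\}$, write $\tau\theta\equiv\pm\delta\pmod{2\pi}$ with $\delta>0$ small. The two denominators give opposite signs, and $\delta\ge1/Q''$ for both. Put
$$d\nu_\tau=|e^{2i\tau\omega}-1|^2d\nu,\qquad \mathcal E=\nu_\tau([0,\pi]).$$
We show that one of the two choices satisfies
$$\eta\lesssim\tau^{-4-6\varepsilon}\mathcal E.\tag{24}$$

If $\tau\theta\equiv\delta$, then $\tau+1\in\mathcal N$, and we take $j=\tau-1$. If $\tau\theta\equiv-\delta$, then $\tau-1\in\mathcal N$, and we take $j=\tau+1$. In both cases $|j\theta|_B=\delta$. The function $\Phi$ is positive on $\mathcal N$ and has simple zeros at $\tau$ and $j$. So $\gamma_j=1/(j\Phi'(j))$ is negative in the first case and positive in the second.

Average (16) over $\pm j$ and subtract $\gamma_j\varphi$:
$$\cos j\xi=\gamma_j\Big[1+(\operatorname{Re}\psi_j-\varphi)-\sum_te_t\frac{j^2}{t^2-j^2}e^{it\xi}\Big].$$
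Here $|\operatorname{Re}\psi_j-\varphi|\le j^2\Omega$ and $e_t/|t^2-j^2|\lesssim j\lambda_t$. Apply the real-linear functional
$$\mathcal L(g)=-\operatorname{Re}\int(\Xi-is)e^{-i\omega}g(2\omega)\,d\nu^\flat-m^\flat\operatorname{Re}\int g\,d\varpi_\sigma.$$
By (7), $\mathcal L(e^{in\xi})=K_n-m^\flat\varphi(n\theta)$. Using (23) and $|\gamma_j|\lesssim j^{1+\varepsilon}$, we obtain
$$\tfrac12(K_j+K_{-j})=m^\flat\varphi(j\theta)+\gamma_j\mathcal L(1)+O(\tau^{4+\varepsilon}\eta).$$
The number $\mathcal L(1)$ does not depend on $\tau$. Choose the $\tau$ for which $\gamma_j\mathcal L(1)\ge0$.

On the other hand, $|K_{n+\tau}+K_{n-\tau}-2K_n|\lesssim\mathcal E$ for every $n$. For $n=\pm1$, all indices other than $\pm j$ lie in $\mathcal N$. Hence (23) gives $K_j+K_{-j}\lesssim\mathcal E+\tau^{4+\varepsilon}\eta$. Together, these estimates yield
$$\delta^{1+\varepsilon}\lesssim\mathcal E+\tau^{4+\varepsilon}\eta.$$
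By (21), $\eta\le\tau^{-4-6\varepsilon}\delta^{1+\varepsilon}$. Thus $\mathcal E\gtrsim\delta^{1+\varepsilon}$ for large $Q$, and (24) follows.

### C.3. Almost orthogonal increments

Fix this $\tau$ and define
$$U_k=u_{k+1}-u_{k+1-2\tau},\qquad V_k=v_k-v_{k-2\tau},\qquad H_t(k)=\langle U_{k-2t},V_k\rangle,\qquad D=H_1.$$
The error terms in (20) have $L^2$ norm $O(\eta^{1/2})$. Hence $\|U\|_2^2+\|V\|_2^2\lesssim\mathcal E$, so $\|H_t\|_1\lesssim\mathcal E$, and
$$\sum_kH_t(k)=\operatorname{Re}\int(\Xi-is)e^{i(2t-1)\omega}\,d\nu_\tau+O(\tau^{-2}\mathcal E).\tag{25}$$

Let $t\in\mathcal N$ with $1<|t|\le\tau/2$. By the best-approximation property of $\tau$, the point $t\theta$ is farther than $\delta$ from both endpoints $\pm\theta$ of $B$. Thus $t\pm\tau\in\mathcal N$. The identity
$$\langle u_i-u_{i'},v_j-v_{j'}\rangle=I_{ij'}+I_{i'j}-I_{ij}-I_{i'j'}$$
gives $\|H_t\|_1\le C_{2(t+\tau)-1}+C_{2(t-\tau)-1}+2C_{2t-1}$. By (22) and (24),
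$$\sum_{1<|t|\le\tau/2}\|H_t\|_1\lesssim\tau^{4+\varepsilon}\eta\lesssim\tau^{-5\varepsilon}\mathcal E.\tag{26}$$

From now on, spectra are measured in the variable $\xi=2\omega$ modulo $2\pi$. Let $B^+=\{|\xi|_B\le1/\tau\}$. By (8), (23) and (24),
$$\nu_\tau(\xi\notin B^+)\lesssim(\tau^{3+\varepsilon}+\tau^2)\eta\lesssim\tau^{-1-5\varepsilon}\mathcal E.\tag{27}$$
On $B^+$ we have $s^2\pm c\,\Xi\ge1/2$. Equation (25) with $t=1$ therefore gives
$$\sum_kD(k)\ge\mathcal E/4.\tag{28}$$

### C.4. Energy near the ends of the arc

For $\tau^{-1+4\varepsilon}\le h\le1$, let $B_h$ consist of the points of $B$ farther than $5h$ from both endpoints. We claim that
$$\nu_\tau(\xi\notin B_h)\lesssim h^{1-\varepsilon}\mathcal E.\tag{29}$$
We may assume that $h$ is small. Let $\chi$ be a smooth even probability density, positive on $[-6,6]$ and supported in $[-7,7]$. Put $\chi_h=h^{-1}\chi(\cdot/h)$ and $h'=h^{1+3\varepsilon}\ge\tau^{-1+\varepsilon}$. Consider
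$$g=\varphi*\chi_h-\varphi*\chi_{h'}=\sum_tg_te^{it\xi}.$$

On $B_h$ the second convolution vanishes, so $g\ge0$ there. On $B^+\setminus B_h$, Lemma 3.1(b) shows that the first convolution is $\gtrsim h^{1+\varepsilon}$ and the second is $\lesssim(h')^{1-\varepsilon}=o(h^{1+\varepsilon})$. Hence $g\gtrsim h^{1+\varepsilon}$ on $B^+\setminus B_h$.

The coefficients $g_t=e_t(\hat\chi(ht)-\hat\chi(h't))$ satisfy
$$|g_t|\lesssim h^2|t|^\varepsilon,\qquad \sum_t|g_t|\lesssim h^{1-\varepsilon},\qquad \sum_{|t|>\tau/2}|g_t|\lesssim\tau^{-2}.$$
The last bound uses $h'\tau\ge\tau^\varepsilon$ and the rapid decay of $\hat\chi$. Multiply (25) by $g_t$, sum, and use (26):
$$\Big|\int(s^2-c\,\Xi)\,g(2\omega)\,d\nu_\tau\Big|\lesssim h^2\mathcal E.$$
By (27), the part outside $B^+$ is $O(h^{1-\varepsilon}\tau^{-1-5\varepsilon}\mathcal E)=O(h^2\mathcal E)$. The lower bounds on $g$, together with (27), now give (29).

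### C.5. The diagonal varies slowly

We show that
$$\|D(\cdot+2i)-D\|_1\lesssim\tau^{-\varepsilon}(\log\tau)\,\mathcal E\qquad(0\le i\le\tau^{1-5\varepsilon}).\tag{30}$$

Let $\chi_1$ be smooth and even, equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $h$ run over $1/2,1/4,\dots,h_*$, where $h_*$ is the last of these numbers that is at least $\tau^{-1+4\varepsilon}$. Let $\Pi_h$ be the Fourier multiplier
$$\big(\chi_1(\xi/2h)-\chi_1(\xi/h)\big)\mathbf 1_{\xi>0},\qquad|\xi|\le\pi.$$
It is supported in $[h,4h]$ and is bounded on $\ell^1$ uniformly in $h$.

Take a smooth probability density $\chi_2$ supported in $[1/3,2/3]$, and put
$$w_t=t(t+1)\,e_t\int\chi_2(x)e^{ithx}\,dx,\qquad (\mathsf WU)_k=\sum_tw_tU_{k-2t}.$$
Then
$$w_{-1}=0,\quad |w_1|\gtrsim1,\quad |w_t|\lesssim|t|^\varepsilon,\quad \sum_t|w_t|\lesssim h^{-1-\varepsilon},\quad \sum_{|t|>\tau/2}|w_t|\lesssim\tau^{-1}.$$
The multiplier of $\mathsf W$ is $i\partial_\xi(i\partial_\xi+1)\int\chi_2(x)\varphi(\xi-hx)\,dx$. It vanishes for $\theta+2h/3<\xi<2\pi-\theta+h/3$.

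Let $\tilde U,\tilde V$ be the spectral projections of $U,V$ onto $B^+$, and extend the inner product bilinearly to complex vectors. Since $1/\tau\le h/4$, the spectrum of $\mathsf W\tilde U$ lies in $[\theta-h/4,\theta+2h/3]$. The pointwise product $\langle\mathsf W\tilde U,\tilde V\rangle$ then has spectrum in $[-2\sigma-h/2,\,11h/12]$, so $\Pi_h$ annihilates it. Therefore
$$\sum_tw_t\Pi_hH_t=\Pi_h\langle\mathsf W(U-\tilde U),V\rangle+\Pi_h\langle\mathsf W\tilde U,V-\tilde V\rangle.$$

In each term on the right, one factor has spectrum outside $B$. The part of the other factor with spectrum in $B_h$ contributes nothing, because the sum of the two frequencies is farther than $4h$ from $0$. By (27) and (29), the right side has $\ell^1$ norm
$$\lesssim h^{-1-\varepsilon}\,(\tau^{-1-5\varepsilon}\mathcal E)^{1/2}\,(h^{1-\varepsilon}\mathcal E)^{1/2}\le\tau^{-\varepsilon}\mathcal E.$$
On the left, (26) and the bounds on $w_t$ control all terms with $t\ne1$. Hence $\|\Pi_hD\|_1\lesssim\tau^{-\varepsilon}\mathcal E$. Since $D$ is real, the same holds for the reflected multipliers.

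The multiplier $1-\chi_1(\xi)$ annihilates $\langle\tilde U_{k-2},\tilde V_k\rangle$. By (27), it maps $D$ to a sequence of norm $O(\tau^{-1/2}\mathcal E)$. Summing the pieces, $D$ differs from its image under $\chi_1(\xi/h_*)$ by $O(\tau^{-\varepsilon}\mathcal E\log\tau)$ in $\ell^1$. A shift by $2i$ changes the kernel of this last multiplier by $O(ih_*)$ in $\ell^1$. This proves (30).

### C.6. The rank contradiction

By the pigeonhole principle, there is a set $\mathcal I$ of $n\gtrsim\tau^{1-5\varepsilon}$ integers in $[0,\tau^{1-5\varepsilon}]$ whose points $i\theta$ lie in one arc of length $\sigma$. Order $\mathcal I$ along this arc. For each $k$, form the matrix
$$A_{il}=\langle U_{k+2l-2},V_{k+2i}\rangle=H_{1+i-l}(k+2i),\qquad i,l\in\mathcal I.$$
Its rank is at most $d$, and its diagonal entries are $D(k+2i)$. Below the diagonal, $t=1+i-l$ satisfies $t\theta\in(\theta,\theta+\sigma]$. Hence $t\in\mathcal N$ and $1<|t|\le\tau/2$.

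Let $N_1(k)=\sum_{i\in\mathcal I}|D(k+2i)-D(k)|$. Let $N_2(k)$ be the sum of the absolute values of the entries below the diagonal, and let $N_3(k)$ be the operator norm of $A$. By (30), (26) and Cauchy–Schwarz, as $\tau\to\infty$,
$$\sum_kN_1=o(n\mathcal E),\qquad \sum_kN_2\lesssim n\tau^{-5\varepsilon}\mathcal E,\qquad \sum_kN_3\lesssim n\mathcal E.$$
Comparing with (28), we find a $k$ such that
$$nD(k)>4N_1(k)+\tau^{4\varepsilon}N_2(k)+N_3(k)/\tau.$$

At least $n/2$ diagonal entries are then at least $D(k)/2$. Restrict $A/D(k)$ to these $n'\ge n/2$ indices. Write the restriction as $T+T'$, with $T$ upper triangular and $T'$ strictly lower triangular. Then $\det T\ge2^{-n'}$ and $\|T\|\le2\tau^2$. The singular values of $T'$ have sum at most $n\tau^{-4\varepsilon}$.

For large $\tau$ we have $d\le\tau^{1-6\varepsilon}\le\varepsilon n'$. Since $T+T'$ has rank at most $d$, Weyl's inequality bounds the $(d+i)$th singular value of $T$ by the $i$th singular value of $T'$. The arithmetic–geometric mean inequality gives
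$$2^{-n'}\le\det T\le(2\tau^2)^d\Big(\frac{n\tau^{-4\varepsilon}}{n'-d}\Big)^{n'-d}\le3^{n'}\tau^{2d-4\varepsilon(n'-d)}\le(3\tau^{-\varepsilon})^{n'}.$$
This is false for large $\tau$. Hence (21) cannot hold, and Proposition 4.1 follows. $\square$
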